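\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\BB{\mathbb{B}}
\def\one{\mathbf{1}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bz{\mathbf{z}}
\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}
\def\bn{\mathbf{n}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On optimal shapes in elasticity that are necessarily fractal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Optimal elastic shapes are known to exist in classes of uniform domains in $\R^N$ whose boundaries have Hausdorff dimension at most $s<N$. We show that optimality can force this bound to be attained. We minimize the compliance of an isotropic ball from whose core a small prescribed volume has to be removed. For all $N\ge2$ and $N-1<s<N$ we construct smooth loads for which the optimal domain is unique up to null sets, is uniform, and has a boundary of dimension $s$. These loads act away from the core and are arbitrarily close to a radial load. The ball may be homogeneous and subject to a real-analytic surface traction. It may also be clamped and subject to a body force, in which case it is taken large and slightly softer in its outer part. For other loads of the same kind the optimal boundary has dimension $N$, and the union of the admissible classes contains no optimal shape.
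\end{abstract}

\section{Introduction}

To prove that a stiffest structure exists, one minimizes the compliance over a compact class of domains. Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev \cite{HMRRT} did so for linear elasticity, first in classes of Lipschitz domains and then in classes of uniform domains. The latter depend on an exponent $s<N$ which bounds the Hausdorff dimension of the boundary, and the energy attains its minimum on them, \cite[Theorem 5]{HMRRT}. Parallel results for the Helmholtz and Poisson equations are given in \cite{HRT21,HRT23}. These theorems allow an optimal shape to be fractal, but they do not tell whether it ever has to be. One might expect that smooth data produce regular minimizers, as happens for planar compliance problems with a perimeter penalization, \cite{CL}.

Here we show that this is not so. We consider an isotropic elastic ball in $\R^N$, $N\ge2$, from whose core a small prescribed volume has to be removed. For a certain radial load the best choice is one spherical cavity. Given $N-1<s<N$, we find smooth loads arbitrarily close to this one for which the optimal shape is a uniform domain with a boundary of dimension exactly $s$, Theorem \ref{T:main}. It has infinitely many convex cavities, which accumulate on a Cantor set. Up to null sets it is the only minimizer among all connected open sets that have the prescribed volume and contain the part of the ball outside the core. In the core the coefficients are constant and no force acts.

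The result holds in two settings. In the first, which is that of \cite{HMRRT}, the ball is clamped and the load is a body force. There we need the outer part of the ball to be softer than the inner part, by a factor arbitrarily close to one, and the radius to be correspondingly large. In the second the ball is homogeneous and the load is a real-analytic traction on its fixed outer surface.

This limits possible improvements of \cite[Theorem 5]{HMRRT} in two ways. First, there are classes that contain smooth domains and in which every optimal shape has infinite perimeter and a boundary of the largest dimension that the class permits, Corollary \ref{C:max}. Second, the parameters of the class cannot be left free. Any nonempty totally disconnected compact null set in a given shell is the singular set of an optimal shape, Theorem \ref{T:sing}. Taking one of dimension $N$, we obtain smooth loads for which the energy has no minimum on the union of the classes, Corollary \ref{C:none}.

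Our cavities belong to a classical family. Finite systems of equal-strength holes in the plane go back to Cherepanov \cite{Ch}, and periodic ones to Vigdergauz, see \cite{GK}. Liu, James and Leo \cite{LJL} introduced E-inclusions, on which the Newtonian potential has a constant Hessian. They constructed finite and periodic arrays in any dimension by an obstacle problem and proved their optimality for composites, see also \cite{Liu,KKM}. Our lower bound for the energy adapts the Hashin--Shtrikman argument \cite{HS} to a bounded body. The closest earlier example with infinitely many scales is Hashin's assemblage of coated spheres \cite{Ha}. Its interior is disconnected, so it lies outside the classes of \cite{HMRRT}, and in a ball under uniform pressure it does no better than a single cavity. Cantor-type singular sets also occur in Schaeffer's examples for the obstacle problem \cite{Sch}, where they lie in a line and are built into the obstacle. We know of no earlier compliance problem in which loads acting at a distance force a uniform optimal domain to have a boundary of dimension above $N-1$.

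The proof has two new ingredients. One is a uniqueness result which shows that among connected competitors the exterior potential determines the cavities. The other is a construction of E-inclusions with cavities on all scales. Each generation of cavities distorts the stress felt by the later ones, and these distortions could add up. We choose the volumes of the cavities so that each generation cancels the distortion it inherits.

Section \ref{S:not} fixes the notation and Section \ref{S:var} the optimization problems. In Section \ref{S:low} we prove the lower bound and the uniqueness result, and in Section \ref{S:cav} we construct infinite families of cavities. Sections \ref{S:main} and \ref{S:sing} contain the examples. Appendix \ref{A:conv} provides a convexity lemma, and Appendix \ref{A:geo} verifies that the domain of Theorem \ref{T:main} is admissible.

\section{Some notation}\label{S:not}

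Throughout $N\ge2$, and a domain is a connected open set. We write $B(x,r)$ for open balls, $B_r=B(0,r)$, and $tQ$ for the ball concentric with a ball $Q$ and of $t$ times its radius. The Lebesgue measure of $E$ is $|E|$, and matrices carry the norm $|M|=(M:M)^{1/2}$. The symmetric gradient of a vector field $\bv$ is $e(\bv)$. The \emph{essential boundary} of a set consists of the points at which both the set and its complement have positive upper density.

Let $\mathcal N$ be the fundamental solution of $-\Delta$. For bounded $\varphi$ with compact support we put $U^\varphi=\mathcal N*\varphi$. This function is $C^1$, has a bounded gradient, and lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$. For a bounded measurable set $E$ let
\[
U_E=U^{\one_E},\qquad \Phi_E(x)=\frac{|x|^2}{2N}+U_E(x),\qquad\text{so that}\quad \Delta\Phi_E=1-\one_E .
\]

We use two standard facts. The gradient of a Sobolev function vanishes a.e.\ on each of its level sets. A relatively closed, totally disconnected subset of a domain in $\R^N$ has topological dimension zero and therefore does not disconnect the domain, \cite[Theorem IV.4 and its corollaries]{HW}.

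\section{Variational formulation and admissible shapes}\label{S:var}

Fix Lam\'e coefficients $G>0$ and $\Lambda>-2G/N$. For symmetric $M$ put
\[
\CC M=2GM+\Lambda(\tr M)I,\qquad q(M)=\CC M:M .
\]
Given $0<V<|B_1|$, let $\mathcal F(V)$ be the family of compact sets $F\subset\overline{B_1}$ such that $|F|=V$ and $\R^N\setminus F$ is connected. These are the admissible voids.

For the \emph{clamped problem} fix $0<\eta<1$ and a smooth radial function $a$ with $1-\eta\le a\le1$, $a=1$ on $B_3$ and $a=1-\eta$ outside $B_4$. For $R\ge10$ let
\[
D=B_R,\qquad D_0=B_R\setminus\overline{B_1},\qquad c_v=|D|-V .
\]
The sets $\Omega=D\setminus F$ with $F\in\mathcal F(V)$ are exactly the domains of volume $c_v$ with $D_0\subset\Omega\subset D$. For $\bff\in C_c^\infty(D_0)^N$ we consider
\begin{equation}\label{E:sys}
\begin{cases}
-\dv(a\,\CC e(\bu))=\bff&\text{in }\Omega,\\
\bu=0&\text{on }\Gamma_{\rm Dir}=\partial D,\\
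\CC e(\bu)\,\bn=0&\text{on }\Gamma_{\rm Neu}=\partial F,
\end{cases}
\end{equation}
and the compliance
\begin{equation}\label{E:J}
J(\Omega,\bff)=\sup_{\bv\in W^{1,2}_0(D)^N}\Big(2\int_D\bff\cdot\bv-\int_\Omega a\,q(e(\bv))\Big).
\end{equation}

In the \emph{traction problem} the shapes are $\Omega=B_2\setminus F$ with $F\in\mathcal F(V)$. The material is homogeneous, a traction $\bg$ acts on $\partial B_2$, and the compliance is
\begin{equation}\label{E:Jt}
J_{\rm tr}(\Omega,\bg)=\sup_{\bv\in W^{1,2}(B_2)^N}\Big(2\int_{\partial B_2}\bg\cdot\bv\,d\mathcal H^{N-1}-\int_\Omega q(e(\bv))\Big).
\end{equation}

In either problem we call $\Omega_*$ the \emph{essentially unique optimal shape} if it is a minimizer as $F$ ranges over $\mathcal F(V)$ and every minimizer $\Omega$ is contained in $\Omega_*$. Then $|\Omega_*\setminus\Omega|=0$, so $\Omega$ is dense in $\Omega_*$ and
\begin{equation}\label{E:bd}
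\partial\Omega_*\subset\partial\Omega .
\end{equation}

Following \cite{Jo}, $\Omega$ is an $(\varepsilon,\infty)$-domain if any $x,y\in\Omega$ are joined in $\Omega$ by an arc of length at most $|x-y|/\varepsilon$ whose points $z$ satisfy $\dist(z,\partial\Omega)\ge\varepsilon|x-z||y-z|/|x-y|$. It is \emph{uniform} if this holds for some $\varepsilon>0$. Let $N-1\le s<N$, $N-2<d\le s$ and $\varepsilon,\bar c_s,c_d>0$. For our $D$, $D_0$, $c_v$ and $\Gamma_{\rm Dir}$, the class $U_{\rm ad}(\varepsilon,s,d,\bar c_s,c_d)$ of \cite[Section 6]{HMRRT} consists of the pairs $(\Omega,\mu)$ in which $\Omega=D\setminus F$, $F\in\mathcal F(V)$, is an $(\varepsilon,\infty)$-domain and $\mu$ is a Borel measure with support $\partial F$ such that
\begin{equation}\label{E:mu}
\mu(B(x,r))\le c_dr^d,\qquad \mu(\overline{B(x,r)})\ge\bar c_sr^s,\qquad x\in\partial F,\quad 0<r\le1 .
\end{equation}
Each member of the class satisfies $\dim_H\partial\Omega\le s$, \cite[Proposition 1]{HRT21}. Uniform domains are $W^{1,2}$-extension domains, \cite{Jo}. On this class \eqref{E:J} is therefore the elastic energy of the weak solution of \eqref{E:sys}, that is, the functional of \cite{HMRRT} with $c_1=0$, $c_2=1$ and zero Neumann data.

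\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] If $d>N-1$, then \eqref{E:mu} alone forces $\dim_H\partial\Omega>N-1$. We are interested in $d\le N-1$, where smooth domains can compete.
\item[(ii)] Removing a Cantor set of measure zero from a shape may raise the dimension of its boundary, but does not change $J$. A meaningful example must therefore concern all minimizers.
\end{enumerate}
\end{remark}

\section{A lower bound for the energy and uniqueness}\label{S:low}

We call a compact set $E\subset\overline{B_1}$ an \emph{E-inclusion} if $\nabla^2\Phi_E=0$ a.e.\ on $E$. This is the isotropic case of the notion in \cite{LJL}. We call it \emph{proper} if, in addition, $E$ is the closure of its interior, $\R^N\setminus E$ is connected, and $\nabla\Phi_E$ is constant on each component of $E$. A closed ball is an example. The following lemma is proved in Appendix \ref{A:conv}.

\begin{lemma}\label{L:conv}
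If $F$ is an E-inclusion, then $\Phi_F$ is convex on $\R^N$, and $\nabla^2\Phi_F$ is positive definite on the unbounded component of $\R^N\setminus F$.
\end{lemma}

\begin{lemma}\label{L:rig}
Let $E$ be a proper E-inclusion and $F$ an E-inclusion with connected complement. If $\nabla U_E=\nabla U_F$ outside $\overline{B_1}$, then $E\subset F$.
\end{lemma}

\begin{proof}
Let $W$ be the unbounded component of $\R^N\setminus(E\cup F)$. By analyticity and continuity, $\nabla\Phi_E=\nabla\Phi_F$ on $\overline W$. Suppose that there is a point $x\in\partial W\setminus F$, and let $B$ be a ball about $x$ disjoint from $F$. By Lemma \ref{L:conv} the map $\nabla\Phi_F$ is injective on $B$.

The set $Z=\partial W\cap B$ lies in $E$. A connected subset of $Z$ lies in one component of $E$, so $\nabla\Phi_F=\nabla\Phi_E$ is constant on it, and it is a single point. Thus $Z$ is totally disconnected and $B\setminus Z$ is connected. The set $B\setminus Z$ meets $W$ but not $\partial W$, so it is contained in $W$. It follows that $E\cap B=Z$ has no interior points. This is impossible, because $x\in E$ and $E$ is the closure of its interior.

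Hence $W$ is open and closed in the connected set $\R^N\setminus F$. So $W=\R^N\setminus F$, which gives $E\subset F$.
\end{proof}

For any compact $E$ define
\[
\bu_E(x)=\frac{N-1}{N(2G+N\Lambda)}\,x-\frac1{2G}\nabla U_E(x),\qquad S_E=(\Delta\Phi_E)I-\nabla^2\Phi_E .
\]
The field $S_E$ is symmetric and divergence free in the sense of distributions. A direct computation gives
\begin{equation}\label{E:stress}
\CC e(\bu_E)=S_E+\beta\one_EI,\qquad \beta=1+\frac{\Lambda}{2G}.
\end{equation}
If $E$ is an E-inclusion, then $S_E=0$ a.e.\ on $E$, and so $S_E=\one_{\R^N\setminus E}\,\CC e(\bu_E)$.

Fix a radial $\chi\in C_c^\infty(B_3)$ with $\chi=1$ near $\overline{B_2}$. With an E-inclusion $E$ we associate a stress and two loads,
\[
\sigma_E=\one_{\R^N\setminus E}\,\CC e(\chi\bu_E),\qquad \bff_E=-\dv\sigma_E,\qquad \bg_E=S_E\bn\ \text{ on }\partial B_2 .
\]
Since $\sigma_E=S_E$ near $\overline{B_2}$ and $U_E$ is harmonic outside $\overline{B_1}$, we have $\bff_E\in C_c^\infty(B_3\setminus\overline{B_2})^N$, and $\bg_E$ is real-analytic. For the test fields in \eqref{E:J} and \eqref{E:Jt},
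\begin{equation}\label{E:work}
\int_D\bff_E\cdot\bv=\int_D\sigma_E:e(\bv),\qquad
\int_{\partial B_2}\bg_E\cdot\bv\,d\mathcal H^{N-1}=\int_{B_2}S_E:e(\bv).
\end{equation}
In particular $\bg_E$ has zero resultant force and moment. As $a=1$ on $B_3$, completing the square gives
\begin{equation}\label{E:value}
J(D\setminus E,\bff_E)=\int_{D\setminus E}q(e(\chi\bu_E)),\qquad
J_{\rm tr}(B_2\setminus E,\bg_E)=\int_{B_2\setminus E}q(e(\bu_E)).
\end{equation}

\begin{theorem}\label{T:opt}
There is $R_0=R_0(N,G,\Lambda,\eta)$ such that the following holds for $R\ge R_0$. Let $E$ be an E-inclusion and $F\subset\overline{B_1}$ a compact set with $|F|=|E|=V$. Put $\psi=U_F-U_E$. Then
\begin{align}
J(D\setminus F,\bff_E)-J(D\setminus E,\bff_E)&\ge\frac1{2G}\int_F|\nabla^2\Phi_F|^2+\frac\eta{4G}\int_{B_5\setminus B_4}|\nabla^2\psi|^2,\label{E:low1}\\
J_{\rm tr}(B_2\setminus F,\bg_E)-J_{\rm tr}(B_2\setminus E,\bg_E)&\ge\frac1{2G}\int_F|\nabla^2\Phi_F|^2+\frac1{2G}\int_{\R^N\setminus B_2}|\nabla^2\psi|^2.\label{E:low2}
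\end{align}
If $E$ is proper, then $D\setminus E$ and $B_2\setminus E$ are the essentially unique optimal shapes for $\bff_E$ and $\bg_E$, respectively.
\end{theorem}

\begin{proof}
Let $\bz=\bu_F-\bu_E=-\nabla\psi/(2G)$, so that $\dv\bz=(\one_F-\one_E)/(2G)$. Plancherel's theorem gives $\int|\nabla^2\psi|^2=\int(\Delta\psi)^2=2|E\setminus F|$. Hence
\[
\int_{\R^N}q(e(\bz))=\frac\beta G\,|E\setminus F|=-2\beta\int_E\dv\bz .
\]
Expanding the square and using \eqref{E:stress}, we obtain
\[
\int_{B_2}q(e(\bu_F))=\int_{B_2}q(e(\bu_E))+2\int_{B_2}S_E:e(\bz)-\int_{\R^N\setminus B_2}q(e(\bz)).
\]
We can write $e(\bu_F)=\alpha I-\nabla^2\Phi_F/(2G)$ with a constant $\alpha$ independent of $F$, and $\nabla^2\Phi_F$ is trace free a.e.\ on $F$. Therefore
\[
\int_Fq(e(\bu_F))=q(\alpha I)V+\frac1{2G}\int_F|\nabla^2\Phi_F|^2,\qquad \int_Eq(e(\bu_E))=q(\alpha I)V .
\]
Together with $\int_{B_2}S_E:e(\bu_E)=\int_{B_2\setminus E}q(e(\bu_E))$, these identities yield
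\begin{multline}\label{E:id}
2\int_{B_2}S_E:e(\bu_F)-\int_{B_2\setminus F}q(e(\bu_F))\\
=\int_{B_2\setminus E}q(e(\bu_E))+\frac1{2G}\int_F|\nabla^2\Phi_F|^2+\int_{\R^N\setminus B_2}q(e(\bz)).
\end{multline}
Outside $\overline{B_1}$ we have $q(e(\bz))=|\nabla^2\psi|^2/(2G)$. By \eqref{E:work} and \eqref{E:value}, the choice $\bv=\bu_F$ in \eqref{E:Jt} proves \eqref{E:low2}.

For \eqref{E:low1} take $\zeta\in C_c^\infty(B_R)$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{R/2}$ and $|\nabla\zeta|\le4/R$. We test \eqref{E:J} with $\bv=\chi\bu_E+\zeta\bz$, which equals $\bu_F$ on $B_2$. On $D\setminus B_2$,
\[
2\sigma_E:e(\bv)-a\,q(e(\bv))=q(e(\chi\bu_E))-a\,q(e(\zeta\bz)).
\]
By \eqref{E:work}, \eqref{E:value}, \eqref{E:id} and the properties of $a$, the left side of \eqref{E:low1} is at least
\begin{equation}\label{E:three}
\frac1{2G}\int_F|\nabla^2\Phi_F|^2+\frac\eta{2G}\,Y^2-\int_{B_R\setminus B_{R/2}}q(e(\zeta\bz)),\qquad Y=\|\nabla^2\psi\|_{L^2(B_5\setminus B_4)} .
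\end{equation}
The entries of $\nabla^2\psi$ are harmonic for $|x|>1$ and are $O(|x|^{-N})$. Their expansions in spherical harmonics thus contain only powers $r^{-j}$ with $j\ge N$, and $r^N\|\nabla^2\psi(r\,\cdot)\|_{L^2(\partial B_1)}$ is nonincreasing. For $r\ge5$ this gives
\[
\|\nabla^2\psi(r\,\cdot)\|_{L^2(\partial B_1)}\le Cr^{-N}Y,\qquad \|\nabla\psi(r\,\cdot)\|_{L^2(\partial B_1)}\le Cr^{1-N}Y,
\]
where the second bound follows from the first by integration from infinity. The last integral in \eqref{E:three} is therefore at most $CR^{-N}Y^2$ with $C=C(N,G,\Lambda)$. This proves \eqref{E:low1} for large $R$.

Finally let $E$ be proper, so that $E\in\mathcal F(V)$, and let $F\in\mathcal F(V)$ be a minimizer in either problem. By \eqref{E:low1} or \eqref{E:low2}, $F$ is an E-inclusion and $\nabla^2\psi=0$ on $B_5\setminus B_4$. Analyticity and decay give $\nabla\psi=0$ outside $\overline{B_1}$. Lemma \ref{L:rig} shows that $E\subset F$.
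\end{proof}

From now on $R\ge R_0$, and $\BB$ denotes the closed ball of volume $V$ centered at the origin.

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] The force $\bff_\BB$ is radial, and $\bg_\BB=\frac{N-1}N(1-V/|B_2|)\,\bn$ is a uniform normal traction. For these loads the essentially unique optimal shape is a spherical shell. The compliance is even in the load, so tension may be replaced by pressure.
\item[(ii)] Uniqueness is asserted only among connected open sets. For $\bg_\BB$ an assemblage of coated spheres \cite{Ha} filling $B_1$ is as stiff as the spherical shell.
\end{enumerate}
\end{remark}

\section{Infinite families of cavities}\label{S:cav}

We first place one cavity in a given external field. This is a form of the classical equilibrium problem of potential theory, see \cite{ST}. We include a proof because we need the localization and the continuous dependence.

\begin{lemma}\label{L:one}
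There are $m_*,C_*>0$, depending only on $N$, with the following property. Let $Q=B(y,\rho)$ and $0<m\le m_*\rho^N$, and let $h\in C^2(\overline Q)$ be harmonic with $|\nabla^2h|\le1/(2N)$. Put
\[
H(x)=\frac{|x-y|^2}{2N}+h(x)-h(y)-\nabla h(y)\cdot(x-y).
\]
Then there is a compact set $E=E(h,m)\subset B(y,C_*m^{1/N})\subset\frac12Q$ with $|E|=m$ which is exactly the set of minimum points of $H+U_E$ in $\overline Q$. The map $(h,m)\mapsto\one_{E(h,m)}$ is continuous from $C^2(\overline Q)\times\R$ to $L^2(Q)$ with the weak topology, and $\one_{E(0,m)}$ is radial about $y$.
\end{lemma}

\begin{proof}
We minimize $\mathcal I(\varphi)=\int\varphi U^\varphi+2\int H\varphi$ over all $\varphi\in L^2(Q)$ with $0\le\varphi\le2$ and $\int\varphi=m$. For $m_*<|B_1|$ this set is nonempty, convex and weakly compact, and $\mathcal I$ is weakly continuous on it. Moreover $\mathcal I$ is strictly convex there, since $\int\phi U^\phi=\int|\nabla U^\phi|^2$ whenever $\int\phi=0$. So there is a unique minimizer $\varphi$, and it is radial if $h=0$.

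Let $u=H+U^\varphi$, so that $\Delta u=1-\varphi$ in $Q$. The minimizer also minimizes $\phi\mapsto\int u\phi$ on the same set. Hence there is a level $\ell$ such that $\varphi=2$ a.e.\ on $\{u<\ell\}$ and $\varphi=0$ a.e.\ on $\{u>\ell\}$.

By rearrangement $|\nabla U^\varphi|\le Cm^{1/N}$, and by Taylor's formula
\[
\frac{|x-y|^2}{4N}\le H(x)\le\frac{3|x-y|^2}{4N}.
\]
Since $|\{u<\ell\}|\le m/2$, the ball of volume $m$ about $y$ contains a point where $u\ge\ell$. Thus $\ell\le u(y)+Cm^{2/N}$. On the other hand
\[
u(x)\ge u(y)+\frac{|x-y|^2}{4N}-Cm^{1/N}|x-y| .
\]
Therefore $\{u\le\ell\}\subset B(y,C_*m^{1/N})$, and this ball lies in $\frac12Q$ if $m_*$ is small.

The function $u$ is superharmonic on the open set $\{u<\ell\}$ and equals $\ell$ on its boundary, so this set is empty. On $E=\{u=\ell\}$ we have $\Delta u=0$ a.e., that is, $\varphi=1$. Hence $\varphi=\one_E$, and $E$ is the set of minimum points of $u$.

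Let $(h_k,m_k)\to(h,m)$, with functionals $\mathcal I_k$ and minimizers $\varphi_k$. For large $k$ we have $\mathcal I_k(\varphi_k)\le\mathcal I_k(\frac{m_k}m\one_E)$. Every weak limit point of $(\varphi_k)$ thus minimizes $\mathcal I$ and equals $\one_E$.
\end{proof}

Now let $Q_i=B(y_i,\rho_i)$ be countably many balls whose doubles $2Q_i$ are pairwise disjoint and contained in $B_1$. We call the $Q_i$ \emph{cells}. Let $K$ be the set of accumulation points of their centers. It is compact and meets none of the balls $2Q_i$. We equip
\[
X=\Big\{\varphi\in L^2(\R^N):\ 0\le\varphi\le1,\ \varphi=0\text{ a.e.\ outside }\bigcup\nolimits_iQ_i\Big\}
\]
with the weak topology. Then $X$ is convex, compact and metrizable.

\begin{proposition}\label{P:many}
Suppose that $K$ is totally disconnected and $|K|=0$, and let $m_i:X\to(0,m_*\rho_i^N]$ be continuous. Then there are compact sets $E_i$ such that $E=K\cup\bigcup_iE_i$ has the following properties.
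\begin{enumerate}
\item[(i)] For all $i$ we have $|E_i|=m_i(\one_E)$ and $E_i\subset B(y_i,C_*|E_i|^{1/N})\subset\frac12Q_i$.
\item[(ii)] If
\begin{equation}\label{E:small}
|\nabla^2U_{E\setminus E_i}|\le\frac1{2N}\quad\text{on $Q_i$ for all $i$},
\end{equation}
then $E$ is a proper E-inclusion, each $E_i$ is convex, and $E_i=E(U_{E\setminus E_i},|E_i|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\varphi\in X$ let $h_i$ be the potential of $\varphi\one_{\R^N\setminus Q_i}$. This density vanishes on $2Q_i$, so $\varphi\mapsto h_i$ is continuous from $X$ to $C^2(\overline{Q_i})$. Put
\[
\tilde h_i=\frac{h_i}{\max\{1,\,2N\sup_{Q_i}|\nabla^2h_i|\}},\qquad \mathcal T\varphi=\sum_i\one_{E(\tilde h_i,m_i(\varphi))},
\]
where Lemma \ref{L:one} is applied in $Q_i$. By that lemma and since $\sum_i|Q_i|<\infty$, the map $\mathcal T:X\to X$ is continuous. The Schauder--Tychonoff theorem gives a fixed point $\varphi$. The sets $E_i=E(\tilde h_i,m_i(\varphi))$ satisfy (i), and $\varphi=\one_E$ a.e. Since $\rho_i\to0$, the set $E$ is the closure of $\bigcup_iE_i$.

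Assume \eqref{E:small}. Then $\tilde h_i=U_{E\setminus E_i}$, so $E_i$ is the set of minimum points in $\overline{Q_i}$ of $\Phi_E$ minus an affine function. Hence $\nabla\Phi_E$ is constant on $E_i$, and $\nabla^2\Phi_E=0$ a.e.\ on $E$. By Lemma \ref{L:conv}, $\Phi_E$ is convex. Thus each $E_i$ is convex, and because $|E_i|>0$, the set $E$ is the closure of its interior.

As $E_i=E\cap2Q_i$, the components of $E$ are the sets $E_i$ and the points of $K$. Two points outside $E$ can be joined by a path in the connected set $\R^N\setminus K$. This path meets only finitely many $E_i$, and it can be diverted around each of them within $2Q_i\setminus E_i$. So $E$ is proper.
\end{proof}

In both applications one cell is $Q_0=B_{1/8}$, and the doubles of all other cells lie in the shell
\[
\Sigma=\{1/2<|x|<1\}.
\]
We put $m_0=V-\sum_{i\ne0}m_i$, so that $|E|=V$. This is allowed if $V\le m_*8^{-N}$ and $\sum_{i\neq0}\sup_Xm_i\le V/2$. We call this the \emph{standard arrangement}. In it, with $C=C(N)$,
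\begin{equation}\label{E:central}
|\nabla^2U_{E_0}|\le CV\ \text{ on }\Sigma,\qquad |\nabla^2U_{E\setminus E_0}|\le CV\ \text{ on }Q_0 .
\end{equation}

\begin{lemma}\label{L:approx}
Consider sets $E$ from Proposition \ref{P:many} in the standard arrangement, with infinitely many cells and satisfying \eqref{E:small}.
\begin{enumerate}
\item[(i)] If $V$ is fixed and $|E\setminus E_0|\to0$ along a sequence of such sets, then $\bff_E\to\bff_\BB$ and $\bg_E\to\bg_\BB$ uniformly with all derivatives.
\item[(ii)] For each such $E$, the infimum of $J(\,\cdot\,,\bff_E)$ over the Lipschitz domains $D\setminus F$, $F\in\mathcal F(V)$, equals $J(D\setminus E,\bff_E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $U_{E\setminus E_0}\to0$ in $C^2(\overline{Q_0})$ and $|E_0|\to V$. By Lemma \ref{L:one}, $\one_E$ converges weakly to a radial density of mass $V$. By Newton's theorem $U_E\to U_\BB$ with all derivatives on $\overline{B_3}\setminus B_2$, which proves the claim.

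(ii) Enumerate the cavities as $E_0,E_1,\dots$ and fix $x_0\in B_1\setminus E$. Let $P_k$ be the closed ball about $x_0$ of volume $\sum_{i>k}|E_i|$. For large $k$ we have $2P_k\subset B_1\setminus E$, and $\Omega_k=D\setminus(E_0\cup\dots\cup E_k\cup P_k)$ is a Lipschitz domain of volume $c_v$.

Let $\bv\in W^{1,2}_0(D)^N$. On $2P_k\setminus P_k$ we subtract a rigid motion, apply Korn's inequality and extend inwards. Adding the rigid motion back gives $\tilde\bv\in W_0^{1,2}(D)^N$ which equals $\bv$ outside $P_k$ and satisfies $\|e(\tilde\bv)\|_{L^2(P_k)}\le C\|e(\bv)\|_{L^2(2P_k\setminus P_k)}$. By scaling, $C$ does not depend on $k$. Since $\sigma_E$ is bounded near $x_0$, \eqref{E:work} and \eqref{E:value} give
\[
\int_D\bff_E\cdot\bv=\int_D\sigma_E:e(\tilde\bv)\le\Big(J(D\setminus E,\bff_E)^{1/2}+C|P_k|^{1/2}\Big)\Big(\int_{\Omega_k}a\,q(e(\bv))\Big)^{1/2}.
\]
Hence $\limsup_kJ(\Omega_k,\bff_E)\le J(D\setminus E,\bff_E)$. The opposite inequality follows from \eqref{E:low1}.
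\end{proof}

\section{Uniform optimal shapes realizing the maximal dimension}\label{S:main}

\begin{theorem}\label{T:main}
There is $V_0=V_0(N)>0$ such that the following holds for $0<V\le V_0$ and $N-1<s<N$. Given any $C^\infty$-neighborhoods of $\bff_\BB$ and $\bg_\BB$, there are a force $\bff\in C_c^\infty(B_3\setminus\overline{B_2})^N$ and a real-analytic traction $\bg$ in these neighborhoods, and a set $E\in\mathcal F(V)$, with the following properties.
\begin{enumerate}
\item[(i)] The domain $D\setminus E$ is the essentially unique optimal shape for $\bff$ in the clamped problem with $R\ge R_0$. The domain $B_2\setminus E$ is the essentially unique optimal shape for $\bg$ in the traction problem.
\item[(ii)] Both domains have infinite perimeter. Their boundaries and their essential boundaries have Hausdorff dimension $s$.
\item[(iii)] Both domains are uniform. The set $\partial E$ is the support of a measure that satisfies \eqref{E:mu} with the exponents $s$ and $d=N-1$ and some positive constants.
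\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1--3 the constants $C$ depend only on $N$. We use small parameters $\theta$ and $\delta$ depending only on $N$, a large integer $n$ depending on $N$ and $s$, and an arbitrarily small length $r_0\le1/16$.

\emph{Step 1: the cells.} Put
\[
\lambda=n^{-N/s},\qquad \kappa=\frac{n\lambda}\theta,\qquad r_k=\frac{r_0\lambda^k}{(k+1)^2},\quad k\ge0 .
\]
Then $\lambda/4\le r_{k+1}/r_k\le\lambda$. Since $s<N$, for fixed $\theta$ the number $\kappa$ decays like a negative power of $n$. We require $\sqrt N\theta\le1/8$ and $\kappa\le1/8$.

Consider finite words $w$ in the alphabet $\{0,\dots,n-1\}^N$. We write $k=|w|$ for the length of $w$ and call the words $wj$ its children. Define
\[
x_\emptyset=\tfrac34\mathbf e_1,\qquad x_{wj}=x_w+\frac{\theta r_k}n\,j,\qquad Z_w=B(x_w,4r_k).
\]
Then $Z_\emptyset\subset\Sigma$. As $4\lambda\le\theta/(2n)$, the balls $B(x_{wj},4\lambda r_k)\supset Z_{wj}$ of the children of $w$ are pairwise disjoint and lie in $B(x_w,2\sqrt N\theta r_k)\subset B(x_w,r_k/4)$.

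Let $\Xi$ be the set of unit vectors $\pm\mathbf e_i$ and $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$, $i<j$. Their mutual distances exceed $1/2$. Our cells are $Q_0$ and
\[
Q_{w,\xi}=B(x_w+r_k\xi,\,r_k/8),\qquad \xi\in\Xi .
\]
The ball $2Q_{w,\xi}$ lies in $\{\frac34r_k<|x-x_w|<\frac54r_k\}$. It follows that all doubled cells are pairwise disjoint. The cells of $w$ and of its descendants lie in $B(x_w,\frac54r_k)$, and no other cell meets $Z_w$.

The centers accumulate exactly on the Cantor set
\[
K=\bigcap_k\bigcup_{|w|=k}\overline{B(x_w,2r_k)} .
\]
Since $n^{Nk}r_k^s\to0$, we have $\dim_HK\le s$, and in particular $|K|=0$. Consider the probability measure on $K$ that gives mass $n^{-Nk}=\lambda^{ks}$ to each ball of generation $k$. A ball of radius $r\in(r_{k+1},r_k]$ meets at most one of these, so its mass is at most $\lambda^{ks}=O(r^t)$ for every $t<s$. The mass distribution principle gives $\dim_HK=s$.

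\emph{Step 2: the volumes.} The matrices
\[
T_\xi=\nabla^2\mathcal N(\xi)=\frac{N\xi\otimes\xi-I}{N|B_1|},\qquad\xi\in\Xi,
\]
sum to zero and span the space of trace-free symmetric matrices. Choose linear functionals $L_\xi$ on this space and $\gamma=\gamma(N)\in(0,1]$ such that
\[
\sum_\xi L_\xi(M)T_\xi=M,\qquad |L_\xi(M)|\le\frac{|M|}{2\gamma}.
\]
For $\varphi\in X$ let $M_w(\varphi)$ be the Hessian at $x_w$ of the potential of $\varphi\one_{\R^N\setminus Z_w}$. It is trace free and continuous in $\varphi$. With $[t]_\delta=\max\{-\delta/2,\min\{t,\delta/2\}\}$ we set
\begin{equation}\label{E:masses}
m_{w,\xi}(\varphi)=r_k^N\big(\delta-[L_\xi(M_w(\varphi))]_\delta\big)\in\big[\tfrac12\delta r_k^N,\tfrac32\delta r_k^N\big].
\end{equation}
Since $(n\lambda)^N\le1/2$, the upper bounds in \eqref{E:masses} for $w$ and all its descendants sum to at most $C\delta r_k^N$. If $\delta$ and $V_0$ are small, and $r_0$ is small in terms of $V$, we are in the standard arrangement. Let $E$ be given by Proposition \ref{P:many}. Then
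\begin{equation}\label{E:tree}
E\cap Z_w\subset B(x_w,2r_k),\qquad |E\cap Z_w|\le C\delta r_k^N .
\end{equation}

\emph{Step 3: verification of \eqref{E:small}.} Write $h_w=U_{E\setminus Z_w}$ and $M_w=M_w(\one_E)=\nabla^2h_w(x_w)$. We show by induction on $k$ that
\begin{equation}\label{E:ind}
|\nabla^2h_w|\le\gamma\delta\quad\text{on }B(x_w,2r_k).
\end{equation}
For the empty word $h_\emptyset=U_{E_0}$, and \eqref{E:ind} follows from \eqref{E:central} if $CV_0\le\gamma\delta$.

Assume \eqref{E:ind} for $w$, and let $x\in B(x_{wj},2r_{k+1})$. Then $|x-x_w|\le2\sqrt N\theta r_k$. We estimate the three terms in
\[
h_{wj}=h_w+\sum_\xi U_{E_{w,\xi}}+\sum_{j'\ne j}U_{E\cap Z_{wj'}} .
\]
By \eqref{E:ind} and the gradient estimate for harmonic functions,
\[
|\nabla^2h_w(x)-M_w|\le C\theta\delta .
\]

Next, \eqref{E:ind} gives $|L_\xi(M_w)|\le\delta/2$, so the truncation in \eqref{E:masses} is inactive and
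\[
\sum_\xi|E_{w,\xi}|\,r_k^{-N}T_\xi=\delta\sum_\xi T_\xi-\sum_\xi L_\xi(M_w)T_\xi=-M_w .
\]
For $y\in E_{w,\xi}$, Proposition \ref{P:many} (i) shows that $|y-x-r_k\xi|$ is at most $r_k/2$ and at most $C(\theta+\delta^{1/N})r_k$. Thus $|\nabla^2\mathcal N(x-y)-r_k^{-N}T_\xi|\le C(\theta+\delta^{1/N})r_k^{-N}$, and
\[
\Big|\sum_\xi\nabla^2U_{E_{w,\xi}}(x)+M_w\Big|\le C(\theta+\delta^{1/N})\delta .
\]

Finally, the distance from $x$ to $E\cap Z_{wj'}$ is at least $|j-j'|\theta r_k/n-4r_{k+1}\ge|j-j'|\theta r_k/(2n)$. By \eqref{E:tree},
\[
\sum_{j'\ne j}|\nabla^2U_{E\cap Z_{wj'}}(x)|\le C\delta\kappa^N\sum_{j'\ne j}|j-j'|^{-N}\le C\delta\kappa^N\log n .
\]

When we add the three terms, $M_w$ cancels, and we obtain
\[
|\nabla^2h_{wj}(x)|\le C\big(\theta+\delta^{1/N}+\kappa^N\log n\big)\delta .
\]
We choose $\theta$ and $\delta$ small and then $n$ large, so that the right side is at most $\gamma\delta$. This proves \eqref{E:ind}.

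The potential $U_{E\setminus E_{w,\xi}}$ is the sum of $h_w$ and the potential of $(E\cap Z_w)\setminus E_{w,\xi}$. The latter set has volume at most $C\delta r_k^N$ and distance at least $r_k/8$ from $Q_{w,\xi}$. Hence $|\nabla^2U_{E\setminus E_{w,\xi}}|\le C\delta$ on $Q_{w,\xi}$. Together with \eqref{E:central} this gives \eqref{E:small}, provided that $\delta$ and then $V_0$ are chosen small in terms of $N$.

\emph{Step 4: conclusion.} By Proposition \ref{P:many}, $E$ is a proper E-inclusion with convex cavities. Theorem \ref{T:opt} gives (i) for $\bff=\bff_E$ and $\bg=\bg_E$. Since $|E\setminus E_0|\le C\delta r_0^N$, Lemma \ref{L:approx} (i) shows that these loads lie in the given neighborhoods when $r_0$ is small.

The set $\partial E$ is the union of $K$ and countably many convex surfaces, so it has dimension $s$. For $x\in K$ and every $k$, the ball $B(x,4r_k)$ contains a cell $Q_{w,\xi}$ with $|w|=k$. Both $E$ and its complement occupy a fraction of this cell that is bounded below. So $K$ lies in the essential boundary. By the isoperimetric inequality the perimeter is at least a positive multiple of $\sum_kn^{Nk}r_k^{N-1}$, and this sum diverges because $s>N-1$. This proves (ii). Statement (iii) is proved in Appendix \ref{A:geo}.
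\end{proof}

\begin{corollary}\label{C:max}
Let $V$, $s$ and $\bff$ be as in Theorem \ref{T:main}, let $R\ge R_0$ and $N-2<d\le N-1$. If $\varepsilon$ and $\bar c_s$ are small enough and $c_d$ is large enough, depending on these data, then $U_{\rm ad}(\varepsilon,s,d,\bar c_s,c_d)$ contains the spherical shell $D\setminus\BB$ with its surface measure, and $J(\,\cdot\,,\bff)$ attains its minimum on this class. For every minimizer $(\Omega,\mu)$ the domain $\Omega$ has infinite perimeter and
\[
\dim_H\partial\Omega=s .
\]
The infimum over all Lipschitz domains of volume $c_v$ between $D_0$ and $D$ has the same value and is not attained.
\end{corollary}

\begin{proof}
For such parameters the class contains the shell, and by Theorem \ref{T:main} (iii) it contains $D\setminus E$. Its minimizers are therefore minimizers over all of $\mathcal F(V)$, and they differ from $D\setminus E$ by null sets. By \eqref{E:bd} their boundaries have dimension at least $s$, and by \eqref{E:mu} at most $s$. The last statement follows from Lemma \ref{L:approx} (ii) and \eqref{E:bd}.
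\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] For irregular competitors one could define the compliance with test fields from $W^{1,2}(\Omega)^N$. This can only increase it, and it changes nothing for uniform domains. Theorem \ref{T:main} thus holds for both definitions.
\item[(ii)] Our loads are constructed together with the shapes. We do not know whether self-weight or a uniform snow load can force a fractal optimal shape. Nor do we know whether the clamped problem has such examples with $\eta=0$.
\end{enumerate}
\end{remark}

\section{Optimal shapes with prescribed singular sets}\label{S:sing}

If the cavities may be much smaller than their cells, no cancellation is needed and $K$ can be chosen freely. By the \emph{singular set} of a domain we mean the set of boundary points near which it is not a Lipschitz domain.

\begin{theorem}\label{T:sing}
There is $V_1=V_1(N)>0$ such that the following holds for $0<V\le V_1$. Let $K\subset\Sigma$ be nonempty, compact and totally disconnected, with $|K|=0$. Then there are $\bff\in C_c^\infty(B_3\setminus\overline{B_2})^N$ and a real-analytic $\bg$, arbitrarily $C^\infty$-close to $\bff_\BB$ and $\bg_\BB$, for which the clamped problem with $R\ge R_0$ and the traction problem have essentially unique optimal shapes with singular set $K$.
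\end{theorem}

\begin{proof}
For each $k\ge1$ take a finite $1/k$-net of $K$ and move its points by less than $1/k$ into $\Sigma\setminus K$, keeping all chosen points distinct. This gives a sequence $(y_i)_{i\ge1}$ whose set of accumulation points is $K$. Each $y_i$ is isolated in this sequence, so there are radii $\rho_i$ for which the balls $B(y_i,2\rho_i)$ are pairwise disjoint and lie in $\Sigma$.

We use the standard arrangement with the constant volumes $m_i=t2^{-i}\rho_i^N$, $i\ge1$, where $t>0$ is small. For $i\ge1$, every other cell has distance at least $\rho_i$ from $E_i$, so $|\nabla^2U_{E_i}|\le Ct2^{-i}$ on it. Together with \eqref{E:central} this gives \eqref{E:small} if $t$ and $V_1$ are small. Proposition \ref{P:many}, Theorem \ref{T:opt} and Lemma \ref{L:approx} (i) yield the loads and the optimal shapes.

Away from $K$ these shapes are locally Lipschitz, because the cavities are convex. Every neighborhood of a point of $K$ contains a whole cavity, which is impossible at a Lipschitz boundary point.
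\end{proof}

\begin{corollary}\label{C:none}
Let $0<V\le V_1$ and $R\ge R_0$. There are forces $\bff\in C_c^\infty(D_0)^N$, arbitrarily $C^\infty$-close to $\bff_\BB$, for which the clamped problem has a minimizer over $\mathcal F(V)$ and every minimizer has a boundary of Hausdorff dimension $N$. For these forces $J(\,\cdot\,,\bff)$ has no minimum on the union of all classes $U_{\rm ad}(\varepsilon,s,d,\bar c_s,c_d)$.
\end{corollary}

\begin{proof}
In Theorem \ref{T:sing} let $K$ be a small copy of the $N$-fold product of a linear Cantor set of measure zero and dimension one. Then $\dim_HK=N$. By \eqref{E:bd} the boundary of every minimizer contains $K$, so no minimizer belongs to any of the classes. Each Lipschitz domain $D\setminus F$, $F\in\mathcal F(V)$, with its surface measure belongs to one of them. By Lemma \ref{L:approx} (ii) the infimum over their union is the minimum over $\mathcal F(V)$, and hence it is not attained.
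\end{proof}

\appendix

\section{Convexity of the potential}\label{A:conv}

We prove Lemma \ref{L:conv}. Since nothing is known about $\partial F$, we combine Korevaar's concavity function \cite{Ko} with Bony's maximum principle \cite{Bo,Li}, which reads as follows. If $u\in W^{2,p}$ near $x_0\in\R^m$ with $p>m$ has a local maximum at $x_0$, and $(a_{ij})$ is bounded, measurable, symmetric and nonnegative, then $\operatorname{ess\,lim\,inf}_{x\to x_0}\sum a_{ij}\partial_{ij}u\le0$.

For a function $\Psi$, points $y,z\in\R^N$ and $t\in[0,1]$ write $x=ty+(1-t)z$ and
\[
\mathcal C_\Psi(y,z,t)=\Psi(x)-t\Psi(y)-(1-t)\Psi(z).
\]
Let $\Phi=\Phi_F$ and $L=\sup|\nabla U_F|$. Then
\[
\mathcal C_\Phi\le t(1-t)|y-z|\Big(2L-\frac{|y-z|}{2N}\Big),
\]
and $\nabla^2\Phi\to I/N$ at infinity. So $\mathcal C_\Phi>0$ is possible only if the segment $[y,z]$ has bounded length and meets a fixed ball. Thus $\{\mathcal C_\Phi>0\}\subset B_\rho\times B_\rho\times(0,1)$ for some $\rho$.

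Let $\pi(x)=|x|^2-|x|^4/(12\rho^2)$. Then $\nabla^2\pi\ge I$ on $\overline{B_\rho}$, and
\[
\mathcal C_{\Delta\pi}=\frac{N+2}{3\rho^2}\,t(1-t)|y-z|^2 .
\]
Suppose that $\Phi$ is not convex, and put $\Psi=\Phi+\tau\pi$. For small $\tau>0$ the function $\mathcal C_\Psi$ has a positive maximum on $\overline{B_\rho}\times\overline{B_\rho}\times[0,1]$. Since $\mathcal C_\Psi\le\mathcal C_\Phi$ there, the maximum is attained at an interior point with $y\ne z$.

Near this point $(y,z,t)\mapsto(x,z,t)$ is a diffeomorphism. Hence $\mathcal C_\Psi\in W^{2,p}$ for all $p<\infty$, the chain rule holds a.e., and null sets in $x$ correspond to null sets in $(y,z,t)$. At almost every nearby point with $x\in F$ we have $\nabla^2\Phi(x)=0$, so
\[
\partial_t^2\mathcal C_\Psi=\nabla^2\Psi(x)(y-z)\cdot(y-z)\ge\tau|y-z|^2 .
\]
If $x\notin F$, then $\Delta\Phi(x)=1$, while $\Delta\Phi\le1$ a.e. So at almost every such point
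\[
\sum_{j=1}^N(\partial_{y_j}+\partial_{z_j})^2\mathcal C_\Psi=\mathcal C_{\Delta\Psi}\ge\tau\,\mathcal C_{\Delta\pi}.
\]
Both lower bounds stay away from zero near the maximum. This contradicts Bony's principle for the operator that equals $\partial_t^2$ where $x\in F$ and $\sum_j(\partial_{y_j}+\partial_{z_j})^2$ elsewhere. Hence $\Phi$ is convex.

For a unit vector $\xi$, the function $\partial_\xi^2\Phi$ is nonnegative and harmonic on the unbounded component of $\R^N\setminus F$, and it tends to $1/N$ at infinity. By the strong maximum principle it is positive there. \qed

\section{Uniformity and the boundary measure}\label{A:geo}

We prove Theorem \ref{T:main} (iii). Let $\Omega$ be $D\setminus E$ or $B_2\setminus E$. The constants $c,C>0$ may now depend on all parameters of the construction, but not on the words.

Call a domain $P$ \emph{$C$-uniform} if any $x,y\in P$ are joined in $P$ by a curve of length at most $C|x-y|$ on which $\min\{|z-x|,|z-y|\}\le C\dist(z,\partial P)$. Such a domain is a $(C^{-2},\infty)$-domain. Bounded Lipschitz domains have this property, and bi-Lipschitz homeomorphisms of $\R^N$ preserve it with control of the constant.

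\emph{Building blocks.} For $|w|=k$ let
\[
\Omega_w=B(x_w,3r_k)\setminus\Big(\bigcup_\xi E_{w,\xi}\cup\bigcup_j\overline{B(x_{wj},2r_{k+1})}\Big)\subset\Omega .
\]
The convex set $E_{w,\xi}\subset\frac12Q_{w,\xi}$ has volume at least $\delta r_k^N/2$, so it contains a ball $B(y,cr_k)$. Consider the radial functions about $y$ of the three convex sets $E_{w,\xi}$, $Q_{w,\xi}$ and $2Q_{w,\xi}$. They are $Cr_k$-Lipschitz, take values in $[cr_k,r_k]$, and differ from each other by at least $r_k/16$. Interpolating linearly along rays, we obtain a $C$-bi-Lipschitz map which sends $E_{w,\xi}$ onto $\overline{Q_{w,\xi}}$ and is the identity outside $2Q_{w,\xi}$. In the same way we send $B(x_{wj},2r_{k+1})$ onto $B(x_{wj},2\lambda r_k)$ within $B(x_{wj},4\lambda r_k)$.

Hence each $\Omega_w$ is a $C$-bi-Lipschitz image of a rescaled copy of one fixed smooth domain, and all $\Omega_w$ are $C$-uniform. We give the empty word a parent $o$ of length $-1$, and put $r_{-1}=1$ and $\Omega_o=\Omega\setminus\overline{B(x_\emptyset,2r_0)}$. This is a Lipschitz domain.

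\emph{Joining two points.} Choose points $p_w$ with $|p_w-x_w|=\frac52r_k$, and $p_o$ with $|p_o|=3/2$. The ball $B(p_w,r_k/2)$ lies in $\Omega_w$ and, for $w\ne o$, also in the block of the parent of $w$. For $x\in\Omega$ let $w(x)$ be the longest word with $|x-x_w|<\frac52r_{|w|}$, or $o$ if there is none. This is well defined because $x\notin K$. With $k=|w(x)|$ we have
\[
\Omega\cap B(x,r_{k+1}/2)\subset\Omega_{w(x)} .
\]
Let $x,y\in\Omega$. If $y$ lies in this ball, or the same holds with $x$ and $y$ exchanged, we join the two points within one block.

Otherwise let $v$ be the last common ancestor of $w(x)$ and $w(y)$, where a word counts as its own ancestor, and let $l=|v|$. Then $|x-y|\ge r_{l+1}/2$. Indeed, this holds by assumption if $v$ is $w(x)$ or $w(y)$. In the remaining case $x$ and $y$ lie in balls $B(x_{vj},\frac52r_{l+1})$ with different $j$.

Join $x$ to $p_{w(x)}$ in $\Omega_{w(x)}$. Then pass through the points $p_w$ of the successive ancestors up to $v$, reaching each $p_w$ within $\Omega_w$. Each time we use a curve given by the $C$-uniformity of the block. The piece in a block of generation $k$ has length at most $Cr_k$ and stays within distance $Cr_k$ of $x$.

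Let $z$ lie on this piece. If $z$ is within $r_{k+1}/4$ of an endpoint which is one of the points $p_w$, then $\dist(z,\partial\Omega)\ge r_{k+1}/4$. If not, then $\dist(z,\partial\Omega)\ge c\min\{|z-x|,r_{k+1}\}$. In both cases $\dist(z,\partial\Omega)\ge c|z-x|$. We do the same for $y$ and concatenate at $p_v$. The total length is at most $Cr_l\le C|x-y|$. So $\Omega$ is uniform.

\emph{The measure.} Put
\[
\mu=\mathcal H^{N-1}|_{\partial E_0}+\sum_{w,\xi}r_{|w|}^{\,s-N+1}\,\mathcal H^{N-1}|_{\partial E_{w,\xi}} .
\]
Its support is $\partial E$. By the bi-Lipschitz maps above, $\mathcal H^{N-1}(\partial E_{w,\xi}\cap B(x,r))$ is at most $C\min\{r,r_k\}^{N-1}$ for all $x$, and at least $c\min\{r,r_k\}^{N-1}$ for $x\in\partial E_{w,\xi}$. Since $n^{Nk}r_k^s=r_0^s(k+1)^{-2s}$ is summable, $\mu$ is finite.

For the upper bound it therefore suffices to consider $r_{l+1}<r\le r_l$ with $l\ge0$. For each $k\le l$ the ball $B(x,r)$ meets at most one of the balls $B(x_w,2r_k)$, $|w|=k$. Using $s>N-1$ we obtain
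\[
\mu(B(x,r))\le Cr^{N-1}\Big(1+\sum_{k\le l}r_k^{s-N+1}\Big)+C\sum_{k>l}n^{N(k-l)}r_k^s\le Cr^{N-1}+C\lambda^{ls}\le Cr^{N-1}.
\]

For the lower bound let $x\in\partial E$ and $0<r\le1$. If $x\in\partial E_0$, then $\mu(B(x,r))\ge cr^{N-1}\ge cr^s$. If $x\in\partial E_{w,\xi}$ and $r\le r_{|w|}$, then $\mu(B(x,r))\ge cr_{|w|}^{s-N+1}r^{N-1}\ge cr^s$. In the remaining cases let $l\ge0$ be the least index with $r_l\le r$. Then $x\in B(x_v,2r_l)$ for a word $v$ of length $l$, and $B(x,4r)$ contains the cavities of $v$. So $\mu(B(x,4r))\ge cr_l^s\ge cr^s$. Replacing $r$ by $r/4$ gives the lower bound in \eqref{E:mu}. \qed

\end{document}
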